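# Which Copula? What Kendall's Tau Identifies in the Sensitivity Analysis of the Surrogate Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Manzanares, Park and Qi (2026) describe violations of surrogacy by a copula of the treatment and the long-term outcome, and measure their size by its Kendall's tau. Since the treatment is binary, one population has many such copulas, with different values of Kendall's tau. This paper determines what a bound on Kendall's tau assumes. Without a shape restriction, it assumes nothing. For stochastically increasing copulas, it is exactly a bound on a partial $R^2$. We derive the identified set of the long-term average treatment effect for four nested classes of copulas. With normal outcomes and Kendall's tau at most $t$, the largest bias in these classes is of order $1$, $\sqrt{t\log\log(1/t)}$, $\sqrt t$ and $t\sqrt{\log(1/t)}$, against $t$ for the Gaussian copula. We then show that at most one copula describes a population at every randomization probability. The Plackett copulas are the only exchangeable copulas that can do so.

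## 1 Introduction

Experiments often end before the outcome of interest is realized. The surrogate index of Athey et al. (2025) fills the gap with a second sample, which links short-term outcomes to the long-term one. It identifies the average treatment effect (ATE) under surrogacy: given the short-term outcomes and covariates, the treatment must be independent of the long-term outcome.

Fan, Manzanares, Park and Qi (2026), henceforth FMPQ, replace this independence by a conditional copula. They identify the ATE when the copula is known, and bound it when the copula lies between two known ones. Their sensitivity analysis is indexed by Kendall's tau, a convention that He and Li (2026) also recommend in a related model. Several parametric families give FMPQ nearly the same answer when treatment probabilities are close to one half. They conclude that Kendall's tau is what matters there, and report a breakpoint of 0.032 for an anti-poverty program.

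FMPQ note that the copula is not unique, because the treatment is binary, and that the ATE does not depend on which copula is chosen. Kendall's tau does depend on this choice. What, then, does a bound on Kendall's tau assume about the population, and is there a right copula from which to compute it? This paper gives three results.

First, we find the smallest Kendall's tau compatible with a given joint law of treatment and outcome. Every such law has a copula with Kendall's tau zero. Under shape restrictions, the minimum is governed by a classical two-sample statistic:

- For copulas above independence, it is at least twice an Anderson–Darling distance, with equality under tail monotonicity.
- For the stochastically increasing copulas of FMPQ, it equals twice the variance of the probability of treatment given the outcome.
- For copulas that are stochastically increasing in both directions, it is a multiple of the Mann–Whitney contrast.

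Second, we derive the identified set of the ATE in each class. For stochastically increasing copulas, the bias grows as the square root of Kendall's tau. In a normal example at the value 0.032, it can be six times that of the Gaussian copula. For copulas above independence, any bound on Kendall's tau of at least $\log2-\frac12\approx0.193$ is uninformative, whatever the data.

Third, we resolve the non-uniqueness by using the fact that the experimenter chooses the treatment probability. At most one copula is valid for all such choices. It exists under stochastic monotonicity, and its Kendall's tau lies between two thirds of the Mann–Whitney contrast and the full contrast. Of the five families used by FMPQ, only the Plackett family consists of such copulas.

The non-uniqueness of copulas with discrete margins, and its effect on concordance measures, are well known (Carley, 2002; Denuit and Lambert, 2005; Genest and Nešlehová, 2007). Klement et al. (2007) give the extreme copulas with a prescribed horizontal section, and our unrestricted case follows readily from their construction. Orenday Lares and Rockel (2026) show that the *greatest* copula with a concave median section is stochastically increasing. Sensitivity analysis needs the *least* copula, which changes with the shape restriction. The closest inequality is that of Rockel (2026), who bounds Kendall's tau of a stochastically increasing copula below by Chatterjee's coefficient. That coefficient involves all sections of the copula. Our bound uses the single section that a binary treatment determines, and it is attained for every such section. Our characterization of the Plackett family uses the invariance of the odds ratio under rescaling of a $2\times2$ table (Edwards, 1963; Fienberg and Gilbert, 1970; see also Geenens, 2020).

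Section 2 sets up the model. Section 3 finds the range of Kendall's tau, Section 4 derives the identified sets, and Section 5 studies design-free copulas. Section 6 concludes. Proofs are in the appendices.

## 2 Setup and Compatible Copulas

Let $W$ be a binary treatment and $X$ a vector of covariates. The surrogates are $S=S(W)$ and the long-term outcome is $Y=Y(W)$. We observe $(X,S,W)$ in the experimental sample ($P=E$) and $(X,S,Y)$ in the observational sample ($P=O$). The target is $\tau=\mathbb E[Y(1)-Y(0)\mid P=E]$. Write $\rho(x)$ and $\rho(s,x)$ for the probability of treatment in the experiment given $X=x$ and given $(S,X)=(s,x)$. The latter is the surrogacy score.

**Assumption 2.1.**

1. Given $X$ and $P=E$, $W$ is independent of $(Y(0),Y(1),S(0),S(1))$. The score $\rho(x)$ is bounded away from 0 and 1, and $0<\rho(s,x)<1$.
2. Given $(S,X)$, $Y$ is independent of $P$, and $P=O$ has positive probability.
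3. The distribution function of $Y$ given $(S,X)$ is continuous, and $\mathbb E[|Y|\mid P=E]<\infty$.

Let $\Pi$, $C_-$ and $C_+$ be the independence copula and the lower and upper Fréchet–Hoeffding copulas. Let $\tau_C$ be the ATE when the conditional copula of $(Y,W)$ is $C$. Thus $\tau_\Pi$ is the surrogate index estimand. FMPQ show that the worst-case identified set is $[\tau_{C_-},\tau_{C_+}]$, and their expression for the surrogacy bias can be written as

$$
\tau-\tau_\Pi=\mathbb E\left[\frac{b(S,X)}{\rho(X)\{1-\rho(X)\}}\,\Big|\,P=E\right],\qquad b(S,X)=\operatorname{Cov}(Y,W\mid S,X,P=E).\tag{2.1}
$$

We mostly work within one stratum $(S,X,P)=(s,x,E)$ and suppress the conditioning. Put $\rho=\rho(s,x)$ and $\alpha=1-\rho$. Let $F$, $Q$, $\mu$ and $\sigma$ be the distribution function, quantile function, mean and standard deviation of $Y$. These are identified. With $U=F(Y)$, the unidentified part of the model is described by either of

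$$
p(u)=\mathbb P(W=1\mid U=u),\qquad \delta(u)=\int_0^u\{\rho-p(z)\}\,dz.
$$

Any $p:[0,1]\to[0,1]$ with integral $\rho$ is possible, and surrogacy means $\delta=0$. By Hoeffding's covariance identity,

$$
b=\int_0^1\{p(u)-\rho\}Q(u)\,du=\int\delta(F(y))\,dy.\tag{2.2}
$$

Let $F_w$ be the distribution function of $Y$ given $W=w$. For independent $Y^0\sim F_0$ and $Y^1\sim F_1$, the Mann–Whitney contrast is $D=\mathbb P(Y^1>Y^0)-\mathbb P(Y^1<Y^0)$. Directly from the definitions,

$$
\delta\circ F=\alpha\rho(F_0-F_1),\qquad \int(F_0-F_1)\,dF_w=\frac D2\quad(w=0,1),\qquad \int_0^1\delta=\frac{\alpha\rho D}{2}.\tag{2.3}
$$

**Definition 2.1.** A copula $C$ is *compatible* with the law of $(Y,W)$ if $C(u,\alpha)=\alpha u+\delta(u)$ for all $u$.

These are the copulas for which Sklar's representation holds. Equivalently, $(U,W)$ can be generated by drawing $(U,V)\sim C$ and setting $W=\mathbf 1\{V>\alpha\}$.

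**Definition 2.2 (Shape Classes).**

- $\mathcal C_0$ is the class of all copulas.
- $\mathcal C_1$ contains those with $C\ge\Pi$.
- $\mathcal C_2$ contains those for which $V$ is stochastically increasing in $U$, that is, $C$ is concave in $u$.
- $\mathcal C_3$ contains those that are concave in each argument.

The classes are convex, uniformly closed and decreasing in their index. FMPQ use $\mathcal C_1$ to obtain one-sided bounds and $\mathcal C_2$ to sign the bias. Their parametric families are exchangeable, and the positively dependent members lie in $\mathcal C_3$. Negative dependence is handled by replacing $Y$ with $-Y$. We write $\varrho_K$ for Kendall's tau and $\varrho_S$ for Spearman's rho.

## 3 The Range of Kendall's Tau

Call a function $\delta\ge0$ *tail monotone* if $\delta(u)/u$ is nonincreasing and $\delta(u)/(1-u)$ is nondecreasing on $(0,1)$. This holds whenever $p$ is nondecreasing. Let $I(u,v)=[0,u]$ for $v\ge\alpha$ and $I(u,v)=[u,1]$ for $v<\alpha$.

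**Theorem 3.1.** *The class $\mathcal C_1$ contains a compatible copula if and only if $\delta\ge0$. The classes $\mathcal C_2$ and $\mathcal C_3$ do so if and only if $p$ has a nondecreasing version. If $\mathcal C_j$ contains a compatible copula, it contains a pointwise least one. Its Kendall's tau $\kappa_j$ is given by*

$$
\begin{aligned}
\kappa_0&=2\alpha\rho D-\alpha^2-\rho^2,\\
\kappa_1&=4\int_0^1\!\!\int_0^1\max_{a\in I(u,v)}\{\delta(u)-\delta(a)-(v-\alpha)(u-a)\}\,du\,dv,\\
\kappa_2&=2\operatorname{Var}\{p(U)\},\\
\kappa_3&=2\alpha\rho D.
\end{aligned}
$$

*Moreover,*

$$
\kappa_1\ge2\int_0^1\frac{\delta(u)^2}{u(1-u)}\,du,\tag{3.1}
$$

*with equality if $\delta$ is tail monotone.*

*For $j\le2$, the values of Kendall's tau over the compatible copulas in $\mathcal C_j$ form exactly the interval $[\kappa_j,\ 2\alpha\rho D+\alpha^2+\rho^2]$. For $j=3$, they lie in $[\kappa_3,\ 3\max(\alpha,\rho)D]$.*

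Since $2\alpha\rho|D|\le\alpha^2+\rho^2$ and $\alpha^2+\rho^2\ge\frac12$, the following is immediate.

**Corollary 3.1.** *Every law of $(Y,W)$ has a compatible copula with Kendall's tau zero. If surrogacy holds, every value in $[0,\frac12]$ is the Kendall's tau of a compatible stochastically increasing copula.*

**Remark 3.1 (Kendall's Tau as a Partial $R^2$).** Let

$$
R^2=\frac{\operatorname{Var}\{\mathbb P(W=1\mid Y,S,X)\mid S,X\}}{\operatorname{Var}(W\mid S,X)},
$$

computed in the experimental population. For nondecreasing $p$, the statement "some compatible stochastically increasing copula has $\varrho_K\le t$" is equivalent to

$$
R^2\le\frac{t}{2\rho(s,x)\{1-\rho(s,x)\}}.
$$

At a surrogacy score of one half, this reads $R^2\le2t$. The copula model thus has an exact translation into the type of parameter used for omitted variables by Cinelli and Hazlett (2020) and Chernozhukov et al. (2022).

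## 4 Identified Sets Under a Bound on Kendall's Tau

### 4.1 Sharp Bounds

Let $t\ge0$ be a constant or a measurable function of $(s,x)$.

**Assumption 4.1.** In almost every stratum, some compatible copula belongs to $\mathcal C_j$ and satisfies $|\varrho_K|\le t$.

For $j\ge1$, let $B_j(t)$ be the supremum of $b$ over the laws for which $\kappa_j$ is defined and at most $t$. It depends on the stratum only through the identified pair $(F,\rho)$. Define

$$
L(z)=\int_z^1\{Q(u)-\mu\}\,du,\qquad \delta_+(u)=\min\{\rho u,\alpha(1-u)\}.
$$

Under $C_+$ we have $\delta=\delta_+$, and $b$ takes its worst-case value $L(\alpha)$.

Following Dümbgen et al. (2017), call $F$ *bi-log-concave* if it has a positive density $f$ on $\{0<F<1\}$, with $f/F$ nonincreasing and $f/(1-F)$ nondecreasing. All log-concave densities qualify.

**Theorem 4.1 (Identified Set).** *Suppose Assumptions 2.1 and 4.1 hold. For $j=0$, the identified set of $\tau$ is $[\tau_{C_-},\tau_{C_+}]$, even when $t=0$. For $j\ge1$, it is*

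$$
\left[\tau_\Pi,\ \ \tau_\Pi+\mathbb E\left[\frac{B_j(t;S,X)}{\rho(X)\{1-\rho(X)\}}\,\Big|\,P=E\right]\right].
$$

*We have $B_j(0)=0$. Also, $B_j(t)=L(\alpha)$ if and only if $t\ge t_j^*$, where*

$$
t_1^*=-2\rho^2\log\rho-2\alpha^2\log\alpha-2\alpha\rho\ \le\ \log2-\tfrac12,\qquad t_2^*=t_3^*=2\alpha\rho.
$$

*For $0<t<t_j^*$, the following hold.*

*(i) If $F$ is bi-log-concave, $B_1(t)$ is attained at*

$$
\delta_\lambda(u)=\min\left\{\frac{\lambda u(1-u)}{f(Q(u))},\ \delta_+(u)\right\},
$$

*where $\lambda>0$ solves $2\int_0^1\delta_\lambda(u)^2/\{u(1-u)\}\,du=t$.*

*(ii) $B_2(t)$ is attained at $p(u)=\min\{1,[a+\lambda Q(u)]_+\}$, where $a$ and $\lambda>0$ give $p(U)$ mean $\rho$ and variance $t/2$. With $H(r)=\max_{0\le q\le1}(qr-q^2/2)$,*

$$
B_2(t)=\min_{a\in\mathbb R,\ \lambda>0}\frac{\mathbb E H(a+\lambda Y)-a\rho+\rho^2/2+t/4}{\lambda}-\rho\mu.\tag{4.1}
$$

*(iii) $B_3(t)$ is the maximum of $\mathbb EL(Z)$ over random variables $Z\in[0,1]$ with $\mathbb EZ=\alpha$ and $\mathbb E[Z(1-Z)]\le t/2$. Three support points suffice.*

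The worst case in (ii) is a truncated linear probability model of treatment on the outcome. Solutions of this form are familiar from $L^2$ sensitivity analysis (Zhang and Zhao, 2022). The proof does not use monotonicity of the competing functions $p$, so the $R^2$ bound in Remark 3.1 alone gives the same upper endpoint. When $F$ is not bi-log-concave, $B_1(t)$ is still the value of a convex program, because $\kappa_1$ is convex in $\delta$.

**Remark 4.1.** For $j=1,2$ and $t\le\frac12$, Theorem 3.1 shows that assuming $\varrho_K=t$ gives the same identified set as assuming $\varrho_K\le t$. In particular, the set still contains $\tau_\Pi$. A conclusion that the effect becomes significant once Kendall's tau exceeds a small breakpoint therefore requires more than stochastic monotonicity.

### 4.2 Local Sensitivity

**Theorem 4.2.** *As $t\downarrow0$,*

$$
\frac{B_2(t)}{\sqrt t}\to\frac{\sigma}{\sqrt2},\qquad \frac{B_3(t)}t\to\frac12\sup_{0<z<1}\frac{L(z)}{z(1-z)}.
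$$

*If $F$ is bi-log-concave, then $B_1(t)/\sqrt t\to\sqrt{J/2}$, where $J=\int_{\{0<F<1\}}F(1-F)/f\,dy$. Each limit may be infinite, and each bounds the corresponding ratio for all $t>0$. If $F$ is normal,*

$$
B_1(t)\sim\sigma\sqrt{\tfrac t2\log\log\tfrac1t},\qquad B_2(t)\sim\sigma\sqrt{\tfrac t2},\qquad B_3(t)\sim\sigma t\sqrt{\tfrac12\log\tfrac1t}.
$$

The constant $J$ also appears in Bobkov and Ledoux (2019), where it governs the Wasserstein convergence of empirical measures. For stochastically increasing copulas and constant $t$, the theorem gives the simple bound

$$
0\le\tau-\tau_\Pi\le\sqrt{\frac t2}\ \mathbb E\left[\frac{\sigma(S,X)}{\rho(X)\{1-\rho(X)\}}\,\Big|\,P=E\right].
$$

It requires only the propensity score and the residual standard deviation around the surrogate index.

### 4.3 A Numerical Illustration

Take a standard normal outcome and a surrogacy score of one half, close to the average score of 0.54 in the application of FMPQ. Table 1 reports the largest covariance $b$, using the formulas in Appendix B.3. In a balanced experiment with such strata, the bias is $4b$.

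**Table 1.** Largest covariance at Kendall's tau at most $t$.

| $t$ | Gaussian copula | $\mathcal C_3$ | $\mathcal C_2$ | $\mathcal C_1$ | $\mathcal C_0$ |
|---|---|---|---|---|---|
| 0.032 | 0.020 | 0.041 | 0.126 | 0.189 | 0.399 |
| 0.10 | 0.062 | 0.108 | 0.223 | 0.310 | 0.399 |
| 0.25 | 0.153 | 0.229 | 0.337 | 0.399 | 0.399 |

The bias produced by the Gaussian copula at $t=0.032$ is produced by a stochastically increasing copula at $t\approx0.0008$. Comparing the usual families with one another cannot reveal the square-root rate, since they all lie in $\mathcal C_3$.

## 5 Design-Free Copulas

Under unconfoundedness,

$$
F_w(y)=\mathbb P\{Y(w)\le y\mid S(w)=s,X=x,P=E\}.
$$

The pair $(F_0,F_1)$ is therefore a feature of the population, and so is surrogacy, which says $F_0=F_1$. The surrogacy score is not. Its odds equal the odds of $\rho(x)$ times the conditional density ratio of $S(1)$ to $S(0)$. By choosing $\rho(x)$, the experimenter can move $\alpha$ to any $v\in(0,1)$.

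An assumption about how the treatment acts should not depend on how many units are assigned to it. This suggests the following requirement.

**Definition 5.1.** A copula $C$ is *design-free* for a pair $(F_0,F_1)$ of continuous distribution functions if it is compatible at every design, that is,

$$
C\big(vF_0(y)+(1-v)F_1(y),\,v\big)=vF_0(y)\quad\text{for all }y\in\mathbb R,\ v\in(0,1).\tag{5.1}
$$

The definition concerns the experimental population only. It does not impose comparability at the hypothetical designs.

For $0<\theta<\infty$, the Plackett (1965) copula is the unique solution in $[C_-,C_+]$ of

$$
C(1-u-v+C)=\theta(u-C)(v-C).
$$

We include the limits $C_-$ and $C_+$ in this family.

**Theorem 5.1.**

*(i) A pair $(F_0,F_1)$ has at most one design-free copula $C^*$. If $p$ is nondecreasing, then $C^*$ exists and belongs to $\mathcal C_3$.*

*(ii) If $p$ is nondecreasing, then*

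$$
\varrho_S(C^*)=D,\qquad \tfrac23D\le\varrho_K(C^*)\le D.
$$

*Neither constant can be improved.*

*(iii) An exchangeable copula is design-free for some pair if and only if it is a Plackett copula. For $0<\theta<\infty$, it is design-free exactly for the proportional-odds pairs, those with $F_0(1-F_1)=\theta F_1(1-F_0)$. Apart from $\Pi$ and $C_\pm$, no Gaussian, Frank, Clayton or Gumbel copula is design-free for any pair.*

**Corollary 5.1.** *Suppose Assumption 2.1 holds and, in almost every stratum, $p$ is nondecreasing and $\varrho_S(C^*)\le r$. The identified set of $\tau$ is that of Theorem 4.1 with $j=3$ and $t=2\alpha\rho r$. If the bound is instead $\varrho_K(C^*)\le t$, the supremum of $b$ lies between $B_3(2\alpha\rho t)$ and $B_3(3\alpha\rho t)$.*

This follows from part (ii) and $\kappa_3=2\alpha\rho D$. The shape assumption on the population is the same as for $\mathcal C_2$; only the copula used to compute Kendall's tau has changed. In the first row of Table 1, this change lowers the largest covariance from 0.126 to a value between 0.022 and 0.032.

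## 6 Concluding Remarks

With a binary treatment, Kendall's tau measures a violation of surrogacy only after a class of copulas, or a particular copula, has been specified. Over all stochastically increasing copulas, a bound on it is a partial $R^2$ bound, and small values permit large biases. For the design-free copula, it is close to a Mann–Whitney contrast between the treatment arms. If one exchangeable family is to be used, the Plackett family is the only one whose members can describe the same population at every design.

Three questions remain. We have not found the largest Kendall's tau among compatible copulas in $\mathcal C_3$, although none of our identified sets depends on it. We have assumed a continuous outcome. Finally, we have not developed inference. Representation (4.1) is a natural starting point, since it plays the role of the dual representation behind the debiased estimators of FMPQ.

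## References

Aliprantis, C. D. and K. C. Border (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Athey, S., R. Chetty, G. W. Imbens and H. Kang (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*.

Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS* 261.

Capéraà, P. and C. Genest (1993). Spearman's ρ is larger than Kendall's τ for positively dependent random variables. *Journal of Nonparametric Statistics* 2.

Carley, H. (2002). Maximum and minimum extensions of finite subcopulas. *Communications in Statistics – Theory and Methods* 31.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis (2022). Long story short: Omitted variable bias in causal machine learning. NBER Working Paper 30302.

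Cinelli, C. and C. Hazlett (2020). Making sense of sensitivity: Extending omitted variable bias. *JRSS B* 82.

Denuit, M. and P. Lambert (2005). Constraints on concordance measures in bivariate discrete data. *Journal of Multivariate Analysis* 93.

Dümbgen, L., P. Kolesnyk and R. A. Wilke (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference* 184.

Edwards, A. W. F. (1963). The measure of association in a 2×2 table. *JRSS A* 126.

Fan, Y., C. A. Manzanares, H. Park and Y. Qi (2026). A sensitivity analysis of the surrogate index approach for estimating long-term treatment effects. arXiv:2603.00580.

Fienberg, S. E. and J. P. Gilbert (1970). The geometry of a two by two contingency table. *JASA* 65.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Dependence Modeling* 8.

Genest, C. and J. Nešlehová (2007). A primer on copulas for count data. *ASTIN Bulletin* 37.

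He, P. and F. Li (2026). Causal inference with ordinal outcomes: Copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

Klement, E. P., A. Kolesárová, R. Mesiar and C. Sempi (2007). Copulas constructed from horizontal sections. *Communications in Statistics – Theory and Methods* 36.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Orenday Lares, J. I. and M. Rockel (2026). The exact region between Chatterjee's ξ and Blomqvist's β. arXiv:2606.30033.

Plackett, R. L. (1965). A class of bivariate distributions. *JASA* 60.

Rockel, M. (2026). Kendall and Spearman bounds for Chatterjee's rank correlation under positive dependence. arXiv:2606.22074.

Zhang, Y. and Q. Zhao (2022). $L^\infty$- and $L^2$-sensitivity analysis for causal inference with unmeasured confounding. arXiv:2211.04697.

## Appendix A: Proofs for Section 3

We use the following standard facts (Nelsen, 2006, Chapter 5). For independent pairs $(U,V),(U',V')\sim C$,

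$$
\varrho_K(C)=\mathbb E\operatorname{sgn}\{(U-U')(V-V')\}=4\,\mathbb EC(U,V)-1=1-4\iint\partial_uC\,\partial_vC,
$$

$$
\varrho_S(C)=12\,\mathbb E[UV]-3=12\iint(C-\Pi).
$$

Kendall's tau is nondecreasing in the pointwise order and continuous under uniform convergence. On $\mathcal C_2$ we have $\varrho_K\le\varrho_S$ (Capéraà and Genest, 1993).

### Proof of Theorem 3.1

Put $h=1-p$ and $g(u)=\int_0^uh=\alpha u+\delta(u)$. The conditions for existence are necessary because $C(\cdot,\alpha)=g$. The constructions below show that they are sufficient.

If $\xi$ has a continuous distribution and $W=\mathbf 1\{\xi>c\}$ almost surely for some $c$, then the copula of $(U,\xi)$ is compatible. It lies in $\mathcal C_2$ if $\mathbb P(\xi\le r\mid U=u)$ is nonincreasing in $u$ for every $r$.

**Part 1: The class $\mathcal C_0$.** Under any compatible copula, $V$ is uniform on $[0,\alpha]$ given $W=0$ and on $[\alpha,1]$ given $W=1$. The law of $U$ given $W$ is also fixed. Apply the Fréchet–Hoeffding inequalities within each arm. The least compatible copula is then that of $(U,W-U)$, and the greatest, $\overline C$, is that of $(U,W+U)$.

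Pairs from different arms contribute $2\alpha\rho D$ to Kendall's tau. Pairs from the same arm have probability $\alpha^2+\rho^2$. They are all discordant under the least copula and all concordant under $\overline C$. This gives $\kappa_0$, and $\varrho_K(\overline C)=2\alpha\rho D+\alpha^2+\rho^2$.

**Part 2: The class $\mathcal C_1$.** Suppose $\delta\ge0$, and define

$$
m(u,v)=\max_{a\in I(u,v)}\{av-g(a)\},\qquad \underline C_1(u,v)=g(u)+m(u,v).
$$

At $v=\alpha$, the maximum is zero over both $[0,u]$ and $[u,1]$, so either interval may be used there. Thus $\underline C_1$ is continuous and has section $g$. Taking $a=u$ shows that $\underline C_1\ge\Pi$.

*It is a lower bound.* If $C\in\mathcal C_1$ is compatible and $a\in I(u,v)$, the rectangle inequality gives

$$
C(u,v)-g(u)\ge C(a,v)-g(a)\ge av-g(a).
$$

Hence $C\ge\underline C_1$.

*It is a copula.* The functions $g(a)$ and $a-g(a)$ are nondecreasing, and $g(a)\ge\alpha a$. Therefore

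$$
m(u,0)=-g(u),\quad m(u,1)=u-g(u),\quad m(0,v)=0,\quad m(1,v)=v-\alpha,
$$

which are the boundary conditions. Now take $u<u'$ and $v<v'$, with $v$ and $v'$ on the same side of $\alpha$. Let $a$ attain $m(u',v)$ and let $a'$ attain $m(u,v')$. Then $a\vee a'$ is feasible for $m(u',v')$, and $a\wedge a'$ is feasible for $m(u,v)$. Since $v'(a\vee a')+v(a\wedge a')\ge va+v'a'$,

$$
m(u',v')+m(u,v)\ge m(u',v)+m(u,v').
$$

A rectangle that crosses $v=\alpha$ can be split there, so $\underline C_1$ is 2-increasing.

*Its Kendall's tau.* Consider a rectangle $[u,u']\times[v,v']$ inside $\{\underline C_1>\Pi\}$, with $v>\alpha$. For $w\in\{v,v'\}$ and $a\in[u,u']$,

$$
aw-g(a)<m(a,w)\le m(u',w).
$$

The maximum defining $m(u',w)$ is therefore attained below $u$. So $m(u',w)=m(u,w)$, and the rectangle has mass zero. If instead $v'<\alpha$, the maximum defining $m(u,w)$ is attained above $u'$, with the same conclusion. The line $v=\alpha$ has mass zero as well.

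Thus $\underline C_1(U,V)=UV$ almost surely under $\underline C_1$, and

$$
\varrho_K(\underline C_1)=4\,\mathbb E[UV]-1=4\iint(\underline C_1-\Pi).
$$

This is the stated formula for $\kappa_1$.

*Inequality (3.1).* Restricting $a$ to the endpoints of $I(u,v)$ gives

$$
\underline C_1(u,v)-uv\ge
\begin{cases}
[\delta(u)-(v-\alpha)u]_+,&v\ge\alpha,\\
[\delta(u)-(\alpha-v)(1-u)]_+,&v<\alpha.
\end{cases}
$$

Since $\delta(u)\le\min\{\rho u,\alpha(1-u)\}$, the right side integrates over $v$ to $\delta(u)^2/(2u)+\delta(u)^2/\{2(1-u)\}$. This proves (3.1). For the equality case, write

$$
av-g(a)=a\left\{v-\alpha-\frac{\delta(a)}a\right\}=v-\alpha+(1-a)\left\{\alpha-v-\frac{\delta(a)}{1-a}\right\}.
$$

Under tail monotonicity, the first bracket is nondecreasing in $a$ and the second is nonincreasing. The maximum over $[0,u]$, or over $[u,1]$, is therefore attained at an endpoint.

**Part 3: The class $\mathcal C_2$.** Suppose $h$ is nonincreasing. Let $T$ be uniform and independent of $U$. Realize the treatment as $W=\mathbf 1\{T>h(U)\}$, and set $\xi=W+T$. For $c\in[0,1]$,

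$$
\mathbb P(\xi\le c\mid U=u)=\min\{h(u),c\},\qquad \mathbb P(\xi\le1+c\mid U=u)=\max\{h(u),c\}.
$$

Hence the copula $\underline C_2$ of $(U,\xi)$ is compatible and belongs to $\mathcal C_2$.

Let $C\in\mathcal C_2$ be compatible. If $v\le\alpha$, then $\underline C_2(u,v)=\int_0^u\min(h,c)$ for some $c$. Choose $a$ such that $h\ge c$ on $(0,a)$ and $h\le c$ on $(a,1)$. On $[a,1]$, the Lipschitz property of $C$ gives

$$
\underline C_2(u,v)=g(u)+v-\alpha\le C(u,v).
$$

On $[0,a]$, $\underline C_2(\cdot,v)$ is linear and $C(\cdot,v)$ is concave, so the inequality extends from the endpoints.

If $v\ge\alpha$, then $\underline C_2(u,v)=\int_0^u\max(h,c)$ for some $c$. With $a$ chosen as before, this equals $g(u)\le C(u,v)$ on $[0,a]$ and is linear on $[a,1]$. The same argument applies. Thus $\underline C_2\le C$.

To compute Kendall's tau, take two independent copies and condition on $U<U'$, so that $h(U)\ge h(U')$. Compare the sign of $\xi'-\xi$ with that of $T'-T$.

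- If $W=W'$, the signs agree.
- If $W=1$ and $W'=0$, both are negative.
- If $W=0$ and $W'=1$, the first is positive. They differ exactly when $h(U')<T'<T\le h(U)$, an event of probability $\{h(U)-h(U')\}^2/2$.

The sign of $T'-T$ has conditional mean zero. Therefore

$$
\varrho_K(\underline C_2)=\mathbb E\{h(U)-h(U')\}^2=2\operatorname{Var}\{p(U)\}.
$$

**Part 4: The class $\mathcal C_3$.** Suppose $p$ is nondecreasing, so that $\delta$ is concave and nonnegative. Now take $T$ uniform and independent of $(U,W)$. The copula of $(U,W+T)$ is

$$
\underline C_3(u,v)=uv+\delta(u)\min\{v/\alpha,\,(1-v)/\rho\}.
$$

It belongs to $\mathcal C_3$. It is linear in $v$ on each side of $\alpha$, so it lies below every compatible copula that is concave in $v$. Pairs from the same arm contribute zero to its Kendall's tau, which gives $\kappa_3$.

For any compatible $C\in\mathcal C_3$, the function $v\mapsto C(u,v)-uv$ is concave and nonnegative. Let $\ell$ be a supporting line at $\alpha$. Then $\ell\ge0$ on $[0,1]$, and

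$$
\delta(u)=\rho\,\ell(0)+\alpha\,\ell(1)\ge2\min(\alpha,\rho)\int_0^1\ell\ \ge\ 2\min(\alpha,\rho)\int_0^1\{C(u,v)-uv\}\,dv.
$$

Integrating over $u$ and using (2.3) gives $\varrho_K(C)\le\varrho_S(C)\le3\max(\alpha,\rho)D$.

**Part 5: The full range for $j\le2$.** If $\delta\ge0$, then $\overline C\ge\underline C_1\ge\Pi$. If $h$ is nonincreasing, then $\overline C\in\mathcal C_2$. Indeed, for $c\in[0,1]$, the distribution function of $W+U$ given $U=u$ equals $h(u)\mathbf 1\{u\le c\}$ at $c$, and $\max\{h(u),\mathbf 1\{u\le c\}\}$ at $1+c$. Both are nonincreasing in $u$.

Mixtures of $\overline C$ and the least copula remain compatible and in $\mathcal C_j$. By continuity, they attain every intermediate value of Kendall's tau. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

**Part 1: The identified set.** Any measurable choice of a copula in each stratum is consistent with the observed laws and Assumption 2.1. To see this, keep the law of $(P,X,S)$, draw $(U,V)$ from the chosen copula, and put $Y=Q(U)$ and $W=\mathbf 1\{V>\alpha\}$. In the experiment, draw the unrealized pair of potential outcomes independently from the resulting law of $(S,Y)$ given $X$ and the opposite treatment. Unconfoundedness and comparability then hold.

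For $j=0$, Assumption 4.1 is no restriction, by Corollary 3.1. The Fréchet–Hoeffding inequalities and (2.1)–(2.2) give the stated bounds. Mixtures of $C_-$ and $C_+$ attain all values between them.

For $j\ge1$, Theorem 3.1 and (2.2) give $0\le b\le B_j(t)$, so $\tau$ lies in the stated interval. For sharpness, let $\mathcal K(t)=\{C\in\mathcal C_j:\varrho_K(C)\le t\}$. This correspondence has nonempty values and a closed graph in the compact space of copulas, so it is measurable. The objective

$$
\int\{C(F(y),\alpha)-\alpha F(y)\}\,dy
$$

is measurable in $(s,x)$. It is continuous in $C$, because the integrand is dominated by $\min(F,1-F)$. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) states that such an objective has a measurable maximizer over such a correspondence. By Theorem 3.1, the maximum is $B_j(t)$. Mixing the maximizer with $\Pi$ preserves the class and cannot raise Kendall's tau. These mixtures attain the whole interval.

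**Part 2: The thresholds.** Inequality (3.1) gives $B_j(0)=0$. Since $Q$ is strictly increasing, $p=\mathbf 1\{u>\alpha\}$ is the unique maximizer of (2.2). For this $p$, we have $D=1$ and $\operatorname{Var}p(U)=\alpha\rho$, and $\delta=\delta_+$ is tail monotone. Theorem 3.1 gives $t_2^*=t_3^*=2\alpha\rho$ and

$$
t_1^*=2\rho^2\int_0^\alpha\frac u{1-u}\,du+2\alpha^2\int_\alpha^1\frac{1-u}u\,du,
$$

which is the stated expression. Its derivative in $\rho$ is $4(\alpha\log\alpha-\rho\log\rho)$. This derivative is concave on $[0,\frac12]$ and vanishes at both ends, so it is nonnegative there. By symmetry, the maximum of $t_1^*$ is its value $\log2-\frac12$ at $\rho=\frac12$.

**Part 3: Statement (i).** Put $\psi(u)=u(1-u)/f(Q(u))$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the measure $du/\{u(1-u)\}$. By (2.2), $b=\langle\delta,\psi\rangle$. By dominated convergence, $2\|\delta_\lambda\|^2$ increases continuously from $0$ to $t_1^*$ with $\lambda$. The required $\lambda$ therefore exists.

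Bi-log-concavity says that $\psi$ is tail monotone. So is $\delta_+$, and hence so is $\delta_\lambda$. For $0<u<u'<1$, this yields

$$
-\alpha\le-\frac{\delta_\lambda(u)}{1-u}\le\frac{\delta_\lambda(u')-\delta_\lambda(u)}{u'-u}\le\frac{\delta_\lambda(u)}u\le\rho.
$$

Also $\delta_\lambda$ vanishes at 0 and 1. Thus $p=\rho-\delta_\lambda'$ takes values in $[0,1]$ and has integral $\rho$. The equality case of (3.1) gives $\kappa_1=t$.

Any competitor satisfies $0\le\delta\le\delta_+$ and, by (3.1), $\|\delta\|^2\le t/2$. For each $u$, $\delta_\lambda(u)$ maximizes $2\lambda\psi(u)d-d^2$ over $d\in[0,\delta_+(u)]$. Hence

$$
2\lambda\langle\delta-\delta_\lambda,\psi\rangle\le\|\delta\|^2-\|\delta_\lambda\|^2\le0.
$$

**Part 4: Statement (ii).** Let $\pi(r)=\min\{1,[r]_+\}$. For each $\lambda\ge0$, continuity gives an $a_\lambda$ such that $p_\lambda=\pi(a_\lambda+\lambda Q)$ has integral $\rho$. Since $\{\pi(r)-\pi(r')\}^2\le(r-r')\{\pi(r)-\pi(r')\}$,

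$$
\int(p_\lambda-p_{\lambda'})^2\le(\lambda-\lambda')\int Q\,(p_\lambda-p_{\lambda'})\le|\lambda-\lambda'|\,\mathbb E|Y|.
$$

So $\operatorname{Var}p_\lambda(U)$ is continuous in $\lambda$, and it vanishes at zero. It tends to $\alpha\rho$ as $\lambda\to\infty$, because

$$
\mathbb P\{0<p_\lambda(U)<1\}\le\sup_y\{F(y+1/\lambda)-F(y)\}\to0.
$$

It therefore equals $t/2$ for some $\lambda>0$. This $p_\lambda$ is nondecreasing, and hence feasible.

For any $p$ with mean $\rho$ and variance at most $t/2$, and any $a\in\mathbb R$ and $\lambda>0$,

$$
a\rho+\lambda(b+\rho\mu)=\mathbb E[p(U)(a+\lambda Y)]\le\mathbb EH(a+\lambda Y)+\tfrac12(\rho^2+t/2).
$$

Equality holds for the $p_\lambda$, $a_\lambda$ and $\lambda$ just constructed. This proves optimality and (4.1).

**Part 5: Statement (iii).** Up to a null set, a nondecreasing $p$ is the distribution function of some $Z\in[0,1]$. Fubini's theorem gives

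$$
\int_0^1p=1-\mathbb EZ,\qquad b=\mathbb EL(Z),\qquad \int_0^1\delta=\int_0^1(u-\tfrac12)p(u)\,du=\tfrac12\mathbb E[Z(1-Z)].
$$

By (2.3), $\kappa_3=2\,\mathbb E[Z(1-Z)]$, which gives the stated program. The curve $z\mapsto(z,z(1-z),L(z))$ is compact and connected. By Fenchel's refinement of Carathéodory's theorem, each point of its convex hull is a mixture of three of its points. ∎

### B.2 Proof of Theorem 4.2

**The class $\mathcal C_1$.** Since $\|\psi\|^2=J$, the Cauchy–Schwarz inequality gives $B_1(t)\le\sqrt{tJ/2}$. In the other direction,

$$
B_1(t)=\langle\delta_\lambda,\psi\rangle\ge\|\delta_\lambda\|^2/\lambda=\sqrt{t/2}\,\|\delta_\lambda/\lambda\|.
$$

As $t\downarrow0$, we have $\lambda\downarrow0$ and $\delta_\lambda/\lambda\uparrow\psi$. Monotone convergence gives the limit.

**The class $\mathcal C_2$.** The Cauchy–Schwarz inequality gives $B_2(t)\le\sigma\sqrt{t/2}$. Let $Y_K$ be $Y$ clipped to $[-K,K]$, with standard deviation $\sigma_K>0$. For small $t$, the choice $p(U)=\rho+\sqrt{t/2}\,(Y_K-\mathbb EY_K)/\sigma_K$ is feasible. It gives $b\ge\sigma_K\sqrt{t/2}$, because $Y_K$ and $Y-Y_K$ are both nondecreasing in $Y$. Finally, $\sigma_K\to\sigma$ as $K\to\infty$.

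**The class $\mathcal C_3$.** The upper bound follows from Theorem 4.1(iii). Fix $z\in(0,1)$, and suppose that $\varepsilon=t/\{2z(1-z)\}$ is at most $\min(\alpha,\rho)$. Give $Z$ mass $\varepsilon$ at $z$, mass $\alpha-\varepsilon z$ at 1, and the remaining mass at 0. This is feasible, so

$$
B_3(t)\ge\frac t2\,\frac{L(z)}{z(1-z)}.\tag{B.1}
$$

Let $t\downarrow0$ and take the supremum over $z$.

**Normal outcomes.** By rescaling, take $F=\Phi$, with density $\phi$. Then $L(z)=\phi(\Phi^{-1}(z))$ is symmetric about $\frac12$, and $L(z)\sim z\sqrt{2\log(1/z)}$ as $z\downarrow0$.

In (B.1), choose $z$ so that $\varepsilon=\min(\alpha,\rho)$. This gives $B_3(t)\ge\{1+o(1)\}(t/2)\sqrt{2\log(1/t)}$. Conversely, for each $\eta>0$ there is a constant $K_\eta>0$ such that

$$
L(z)\le(1+\eta)\,x\sqrt{2\log(1/x)}+K_\eta x,\qquad x=z(1-z).
$$

The right side is increasing and concave in $x\in[0,\frac14]$. Jensen's inequality gives the matching upper bound.

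For $B_1$, the function $\psi$ is bounded and symmetric, and $\psi(u)\sim\{2\log(1/u)\}^{-1/2}$ as $u\downarrow0$. For small $\lambda$, we have $\delta_\lambda=\lambda\psi$ on an interval $[u_1,1-u_2]$ and $\delta_\lambda=\delta_+$ outside it. The endpoints solve $\lambda\psi(u_1)=\rho u_1$ and $\lambda\psi(u_2)=\alpha u_2$. Hence $u_i=O(\lambda)$ and $\log u_i\sim\log\lambda$, so that

$$
J_\lambda:=\int_{u_1}^{1-u_2}\frac{\psi(u)^2}{u(1-u)}\,du\sim\log\log(1/\lambda).
$$

Adding the two end intervals gives $t=2\lambda^2J_\lambda+O(\lambda^2)$ and $B_1(t)=\lambda J_\lambda+O(\lambda)$. Therefore $B_1(t)^2/t\sim J_\lambda/2\sim\frac12\log\log(1/t)$. ∎

### B.3 Formulas for Table 1

Let $F=\Phi$ and $\rho=\frac12$. The worst case is $b=\phi(0)$, and the Gaussian copula gives $b=\phi(0)\sin(\pi t/2)$.

The derivative of $L(z)$ with respect to $z(1-z)$ is $y/\{2\Phi(y)-1\}$, where $y=|\Phi^{-1}(z)|$. This is increasing in $y$, so $L$ is an increasing concave function of $z(1-z)$. By Jensen's inequality, $B_3(t)=L(z_t)$, where $z_t(1-z_t)=t/2$. Equal masses at $z_t$ and $1-z_t$ attain this value.

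The other two bounds follow from Theorem 4.1, parametrized by the point $c>0$ at which truncation begins. For $\mathcal C_2$,

$$
t=\frac{\mathbb E\min(Y^2,c^2)}{2c^2},\qquad B_2=\frac{2\Phi(c)-1}{2c}.
$$

For $\mathcal C_1$, put $\lambda=\phi(c)/\{2\Phi(c)\}$ and $M=\int_0^c\Phi(y)\Phi(-y)/\phi(y)\,dy$. Then

$$
t=4\lambda^2M-\log\Phi(c)-\Phi(-c),\qquad B_1=2\lambda M+\phi(c)-c\,\Phi(-c).
$$

## Appendix C: Proofs for Section 5

### Proof of Theorem 5.1

**Part (i).** For each $v\in(0,1)$, the first argument in (5.1) takes every value in $(0,1)$. This gives uniqueness.

Suppose $p$ is nondecreasing. Put $A_0(z)=z+\delta(z)/\alpha$ and $A_1(z)=z-\delta(z)/\rho$. Then $F_w=A_w\circ F$ and $A_0\ge A_1$, with $A_0'=(1-p)/\alpha$ and $A_1'=p/\rho$.

For $v\in(0,1)$, the function $G_v=vA_0+(1-v)A_1$ has a bounded derivative that is at least $\min(v,1-v)$. Hence $z(u,v)=G_v^{-1}(u)$ is locally Lipschitz, increasing in $u$ and nonincreasing in $v$. Define

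$$
C^*(u,v)=vA_0(z(u,v)),\qquad k(z,v)=\frac{vA_0'(z)}{vA_0'(z)+(1-v)A_1'(z)}.
$$

Then (5.1) holds, $C^*(0,v)=0$ and $C^*(1,v)=v$. Since $0\le C^*\le v$ and $0\le u-C^*\le1-v$, the function extends continuously to $v=0$ and $v=1$ with the required values.

Implicit differentiation is valid wherever $p$ is continuous at $z=z(u,v)$, and hence almost everywhere. It gives

$$
\partial_uC^*=k,\qquad \partial_vC^*=(1-k)A_0(z)+kA_1(z).
$$

The function $k$ is nonincreasing in $z$ and nondecreasing in $v$. Raising $v$ at fixed $u$ therefore lowers $z$ and raises $k$. So $\partial_uC^*$ is nondecreasing in $v$, which makes $C^*$ a copula. The same movements make $\partial_vC^*$ nonincreasing in $v$, because $A_0\ge A_1$. Finally, $\partial_uC^*$ is nonincreasing in $u$. Thus $C^*$ is concave along almost every horizontal and vertical line, and along all of them by continuity.

**Part (ii).** We have $C^*(u,v)-uv=v(1-v)(A_0-A_1)(z)$ and $du=G_v'\,dz$. By (2.3) and $kG_v'=vA_0'$,

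$$
\int_0^1(A_0-A_1)\,G_v'\,dz=\frac D2,\qquad \int_0^1(A_0-A_1)\,k\,G_v'\,dz=\frac{vD}2.\tag{C.1}
$$

The first identity gives $\varrho_S(C^*)=6D\int_0^1v(1-v)\,dv=D$. Since $\iint vA_0'A_0\,dz\,dv=\frac14$,

$$
\varrho_K(C^*)=1-4\iint k\{A_0-k(A_0-A_1)\}G_v'\,dz\,dv=4\iint(A_0-A_1)\,k^2\,G_v'\,dz\,dv.
$$

Insert $2vk-v^2\le k^2\le k$ and use (C.1). This gives $2D/3\le\varrho_K(C^*)\le D$.

The upper bound is attained by $C_+$. For the lower bound, take $p(u)=\rho+\varepsilon(u-\frac12)$ and let $\varepsilon\downarrow0$. Then $k\to v$ uniformly, so $\varrho_K(C^*)/D\to\frac23$.

**Part (iii).** Given a copula $C$, let $\mathcal T$ be the set of tables

$$
\begin{pmatrix}C(u,v)&u-C(u,v)\\ v-C(u,v)&1-u-v+C(u,v)\end{pmatrix},\qquad(u,v)\in(0,1)^2.
$$

It contains exactly one table with each pair of margins. If $C$ is design-free, these are the tables

$$
\begin{pmatrix}vF_0(y)&(1-v)F_1(y)\\ v\{1-F_0(y)\}&(1-v)\{1-F_1(y)\}\end{pmatrix},\qquad 0<v<1,\quad 0<F(y)<1.\tag{C.2}
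$$

Multiplying the columns by positive constants and renormalizing only changes $v$. So $\mathcal T$ is closed under column rescaling. If $C$ is exchangeable, $\mathcal T$ is closed under transposition, and hence under row rescaling too.

Suppose some table in $\mathcal T$ has positive entries, with odds ratio $\theta$. Any two positive tables with the same odds ratio differ by row and column rescalings. Hence $\mathcal T$ contains every table of the Plackett copula with parameter $\theta$, and $C$ is that copula.

Otherwise every table has a zero entry, so at each point $C$ equals $C_-$ or $C_+$. These two functions differ throughout the connected set $(0,1)^2$. Continuity then forces $C=C_-$ or $C=C_+$.

Conversely, the tables (C.2) satisfy the Plackett equation exactly when $F_0(1-F_1)=\theta F_1(1-F_0)$. Such continuous pairs exist for every $\theta\in(0,\infty)$. The copulas $C_\pm$ are design-free for pairs in which one support lies entirely above the other.

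For the last assertion, compare $\lim_{v\downarrow0}C(u,v)/v$ for $u\in(0,1)$. For a Plackett copula with $0<\theta<\infty$, the limit is $\theta u/(1-u+\theta u)$. For Gaussian, Clayton and Gumbel copulas other than $\Pi$, it is identically 0 or identically 1. For the Frank copula with parameter $\vartheta\ne0$, it is $(1-e^{-\vartheta u})/(1-e^{-\vartheta})$, which is not a rational function of $u$. ∎
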